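\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Lg}{\mathcal L_{\rm gen}}
\newcommand{\Lt}{\mathcal L_{\rm tr}}
\newcommand{\Lm}{\overline{\mathcal L}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\din}{d_{\rm in}}
\newcommand{\dout}{d_{\rm out}}

\title{\textbf{Sharp Grokking in Linear Estimators -- A Speed Limit for Gradient Flow on Gaussian Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grokking, the late improvement of a model that has already fit its training set, occurs even in linear teacher-student models with isotropic Gaussian inputs. There the thresholded accuracy jumps while the test loss falls gradually. We ask whether input correlations, weight decay, label noise or initialization can make the loss itself drop abruptly. For a linear student trained by gradient flow on the squared loss, with centred jointly Gaussian inputs and labels, we prove that the test loss falls by half of its maximum within some window $[t,(1+1/s)t]$ with probability at most $Ce^{-cs^2}$. The constants are absolute: they do not depend on the dimensions, the sample size or the covariance. We construct models in which this probability is at least $e^{-Cs^2}$, so the rate is optimal. For centred initialization we also show that the mean test loss divided by $t^2$ is completely monotone, which gives a speed limit for the mean with explicit constants.
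\end{abstract}

\section{Introduction}

A model usually improves on test data at the same time as it fits its training data. Power et al.~\cite{power} found networks in which the two events are far apart, and called this \emph{grokking}. Two things make their learning curves surprising. Generalization is delayed, and when it comes it is sudden.

Levi, Beck and Bar-Sinai \cite{levi} reproduced both features in the accuracy of a linear student with isotropic Gaussian inputs. They also observed that the suddenness comes from thresholding the error, since nothing abrupt happens to the loss. Correlated inputs are among the extensions that they leave open.

Correlations could plausibly change this conclusion. In the basic isotropic model the test loss is a positive combination of decaying exponentials. With a general covariance the coefficients take both signs, and signed sums of exponentials can approximate a step. One might therefore hope to improve the model into one whose loss has a sharp transition, at a time that does not depend on any threshold.

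In this paper we determine how far such an improvement can go, for gradient flow on the squared loss with centred Gaussian data. Our contributions are as follows.
\begin{itemize}
\item We bound the \emph{sharpness} of a single run: the largest slope of the test loss against $\log t$, relative to the maximum of that loss. It exceeds $s$ with probability at most $Ce^{-cs^2}$. This holds uniformly over the sample size, the dimensions, the covariance, the teacher, the initialization, the noise and the weight decay (Theorem~\ref{thm:upper}).
\item We construct Gaussian models whose test loss is close to a step of relative width $1/s$ with probability at least $e^{-Cs^2}$ (Theorem~\ref{thm:lower}). The worst-case probability of sharp grokking is therefore $e^{-\Theta(s^2)}$.
\item For centred initialization, the mean test loss is $t^2$ times a completely monotone function (Theorem~\ref{thm:mean}). As a result, the training time must more than double for it to fall from $90\%$ to $10\%$ of its maximum.
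\item The result on the mean extends to datasets that are invariant under rotations of the samples. In that class the exponent $2$ and our bounds on the slope are optimal (Proposition~\ref{prop:rot}).
\end{itemize}

\section{Related work}

\paragraph{Grokking and its sharpness}
Most theory for linear models concerns the delay. Xu, Vardi and Safran \cite{xu} prove that it can be made arbitrarily long in overparameterized ridge regression, and \cite{kim,amir} compute it in other spectral models. The closest work on sharpness is by Miller et al.~\cite{miller}, who estimate it by fitting accuracy curves, including those of \cite{levi}, and call for a theoretical account. With nonlinear parameterizations, Lyu et al.~\cite{lyu} prove a sharp transition in homogeneous networks, and Gning and Dohmatob \cite{gning} find the plateau lengths of a bilinear model. We know of no earlier limit on sharpness that is uniform over Gaussian covariances and dimensions. The Bernstein inequality for exponential sums \cite{be} gives a bound of order $\min(N,\din)$, where $N$ is the sample size and $\din$ the input dimension.

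\paragraph{Linear estimators with correlated inputs}
Anisotropy can produce several descents in time \cite{heckel}, and Bodin and Macris \cite{bodin} derive asymptotic learning curves for general Gaussian covariates. Our results constrain the shape of the curve at every finite size, including at the interpolation threshold. Ali, Kolter and Tibshirani \cite{ali} and Wu et al.~\cite{wu} bound the risk of gradient methods by that of ridge regression. We also pass through ridge regression, but use complex penalties in order to control derivatives at all times simultaneously.

We start from the classical held-out formula for ridge regression. Combining it with a rotation of the samples is the idea behind generalized cross-validation \cite{ghw}; see \cite{patil} for cross-validation along gradient descent. Sign symmetry is also used to cancel cross terms in \cite{wu}, there on the features. The complex analysis follows the classical arguments of Bernstein and Walsh.

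\section{Sharpness in a Gaussian teacher-student setup}

In a \emph{Gaussian model}, the input is $x\sim\mathcal N(0,\Sigma)$ and the label is $y=T^\top x+\xi$. The teacher $T\in\R^{\din\times\dout}$ is fixed, and $\xi$ is centred Gaussian noise, independent of $x$ and possibly zero. Every centred jointly Gaussian pair $(x,y)$ has this form. We stack $N$ independent samples as the rows of $X$ and $Y$, and train a student by gradient flow with weight decay $\gamma\ge0$:
\begin{equation}\label{eq:flow}
\dot S=X^\top(Y-XS)-\gamma S,\qquad S(0)=S_0 .
\end{equation}
The learning rate is absorbed into the unit of time, and $S_0$ is independent of the data.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm over a fresh sample $(x,y)$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. The test residual and the two losses are
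\[
r(t)=y^\top-x^\top S(t),\qquad \Lg(t)=\|r(t)\|^2,\qquad \Lt(t)=\tfrac1N|Y-XS(t)|^2 .
\]
The flow converges, so $\Lg$ is bounded. We define its \emph{sharpness} as
\begin{equation}
\Sh(\Lg)=\frac{\sup_{t>0}t\,|\Lg'(t)|}{\sup_{t\ge0}\Lg(t)},
\end{equation}
with $0/0=0$. This does not depend on the units of time or loss. If the loss changes by a fraction $a$ of its supremum between times $t_1<t_2$, then
\begin{equation}\label{eq:width}
\log(t_2/t_1)\ge a/\Sh(\Lg).
\end{equation}

\subsection{Warmup: isotropic inputs}

A finite function on $(0,\infty)$ is \emph{completely monotone} if it is the Laplace transform of a positive measure on $[0,\infty)$. Such functions are nonincreasing and log-convex. Their products are completely monotone, and so are their positive mixtures when finite.

Take $\Sigma=I$, with no noise and no weight decay. Then $\Lg(t)=|e^{-tX^\top X}(S_0-T)|^2$ is completely monotone for every training set. The bound $ue^{-u}\le1/e$ and log-convexity give
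\begin{equation}\label{eq:iso}
\Sh(\Lg)\le\frac1e,\qquad -\frac{t\Lg'(t)}{\Lg(t)}\le\log\frac{\Lg(0)}{\Lg(t)} .
\end{equation}
For general $\Sigma$ the loss is $|\Sigma^{1/2}e^{-tX^\top X}(S_0-T)|^2$. The two matrices do not commute, and the argument fails. Theorem~\ref{thm:lower} will show that no absolute bound holds for all training sets, so we must use their randomness.

\subsection{The mean generalization loss}

\subsubsection{Held-out residuals}

For $\zeta>0$, define the time average
\begin{equation}\label{eq:h}
h(\zeta)=\zeta\int_0^\infty e^{-\zeta t}r(t)\,dt .
\end{equation}
It extends to a rational function of $\zeta$ with poles on the negative axis. When $S_0=0$ it is the residual of ridge regression with penalty $\zeta+\gamma$.

Draw $m$ test samples, and let $Q(\zeta)$ be the $m\times\dout$ matrix of the values of $h(\zeta)$ on them. Put $n=N+m$, and let $\bar X,\bar Y$ contain all $n$ samples. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $K=\bar X\bar X^\top+\gamma I$, and set $R(\zeta)=\diag(1/(\zeta+\nu_j))$. The next lemma, derived in Appendix~\ref{app:held}, says that the test samples act as random directions, independent of this spectrum.

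\begin{lemma}\label{lem:held}
Fix $S_0$. The $n$ samples can be realized together with matrices $b,b'\in\R^{n\times\dout}$ and a standard Gaussian matrix $U\in\R^{n\times m}$, independent of $(\nu,b,b')$, so that for all $\zeta\notin(-\infty,0]$,
\begin{equation}\label{eq:held}
Q(\zeta)=(U^\top U)^{1/2}\big(U^\top R(\zeta)U\big)^{-1}U^\top R(\zeta)\beta(\zeta),
\qquad \beta(\zeta)=b-\frac{\zeta}{\zeta+\gamma}\,b' .
\end{equation}
If $S_0=0$, then $b'=0$.
\end{lemma}

\subsubsection{Complete monotonicity}

\begin{theorem}\label{thm:mean}
In any Gaussian model, suppose that $S_0$ has mean zero and finite variance, or that $\gamma=0$ and $S_0$ is fixed. Let $\Lm(t)=\E\,\Lg(t)$. Then $\Lm(t)/t^2$ is completely monotone.
\end{theorem}

\begin{proof}
The mean is finite, since $|S(t)|\le|S_0|+t|X^\top Y|$. First let $S_0=0$. Apply Lemma~\ref{lem:held} with $m=1$, put $v=U/|U|$, and let $b_j$ be the rows of $b$. On the test sample,
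\[
\int_0^\infty e^{-\zeta t}r(t)\,dt=\sum_j\frac{v_jb_j}{\zeta+\nu_j}\cdot\frac1{\zeta G(\zeta)},
\qquad G(\zeta)=\sum_j\frac{v_j^2}{\zeta+\nu_j}.
\]
We have $G'<0$ on the real axis away from the poles. Thus $G$ has one simple zero between consecutive poles, and by counting degrees it has no others. At such a zero $-\alpha<0$, the residue of $1/(\zeta G)$ is $1/(-\alpha G'(-\alpha))>0$. At the origin the residue is $1/G(0)>0$ if $\nu_1>0$, and there is no pole if $\nu_1=0$. Since $\zeta G(\zeta)\to1$ at infinity,
\begin{equation}\label{eq:rho}
\frac1{\zeta G(\zeta)}=1+\int\frac{\rho(d\alpha)}{\zeta+\alpha}
\end{equation}
for a finite positive measure $\rho$ on $[0,\nu_n]$. Inverting the Laplace transform gives $r(t)=\sum_jv_jb_jg_j(t)$, where
\begin{equation}\label{eq:g}
g_j(t)=e^{-\nu_jt}+t\int\!\!\int_0^1e^{-(u\nu_j+(1-u)\alpha)t}\,du\,\rho(d\alpha).
\end{equation}
Each $g_j(t)/t$ is completely monotone. Moreover, $g_j$ depends on $v$ only through the squares $v_i^2$. Given these squares and $(\nu,b)$, the signs of the $v_i$ are independent and uniform. The cross terms therefore vanish:
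\begin{equation}\label{eq:sos}
\Lm(t)=\E\sum_jv_j^2\,|b_j|^2\,g_j(t)^2 .
\end{equation}
This proves the theorem for $S_0=0$.

If $\gamma=0$, a fixed $S_0$ can be absorbed into the teacher. In general, $S_0$ subtracts $e^{-\gamma t}x^\top e^{-tX^\top X}S_0$ from the residual. This term is $e^{-\gamma t}$ times the residual of a noiseless model with teacher $S_0$, zero initialization and no weight decay. The first case applies to it conditionally on $S_0$, and its cross term with the rest vanishes when $\E S_0=0$.
\end{proof}

\subsubsection{Slope of the loss and of the accuracy}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:mean}, suppose $\Lm\not\equiv0$. Put $\Lm^*(t)=\max_{[0,t]}\Lm$ and $\sigma=-t\Lm'(t)/\Lm(t)$. Then $\sigma\ge-2$, and whenever $\sigma\ge0$,
\begin{equation}\label{eq:slope}
\sigma-2\log\Big(1+\frac\sigma2\Big)\le\log\frac{\Lm^*(t)}{\Lm(t)},
\qquad -t\Lm'(t)\le\frac8{e^2}\,\Lm^*(t).
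\end{equation}
\end{corollary}

\begin{proof}
The function $\log(\Lm(t)/t^2)$ is convex and nonincreasing, with derivative $-(\sigma+2)/t$. Comparing it with its tangent at $t$, at the earlier time $2t/(\sigma+2)$, gives the first inequality. Hence $-t\Lm'\le\sigma(1+\sigma/2)^2e^{-\sigma}\Lm^*$, and this coefficient is largest at $\sigma=2$.
\end{proof}

In particular, a fall from $90\%$ to $10\%$ of the maximum multiplies the training time by at least $\exp(e^2/10)>2$.

Far below the maximum, the first inequality reads $\sigma\le(1+o(1))\log(\Lm^*/\Lm)$, which agrees with \eqref{eq:iso} to leading order. This leading term is attained by the limiting curve of \cite{levi} at any fixed $\din/N<1$, because that curve is the Laplace transform of a measure supported away from zero. For $\dout=1$, the accuracy in \cite{levi} is $\operatorname{Erf}(\sqrt{\epsilon/2\mathcal L})$, where $\epsilon$ is the threshold. At a given accuracy, its slope against $\log t$ is a fixed multiple of $\sigma$. So as $\epsilon/\Lm^*\to0$, no covariance makes the accuracy of the mean curve steeper than the isotropic one, to leading order.

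\subsection{A single training run}

A smooth mean does not exclude sharp grokking. Each run could jump at its own random time, or rare training sets could dominate the mean. Our main result treats individual runs.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,c>0$ such that, in every Gaussian model trained by \eqref{eq:flow}, with any $N$, $\gamma$ and $S_0$,
\[
\Pr\big(\Sh(\Lg)\ge s\big)\le Ce^{-cs^2}\qquad\text{for all }s\ge0 .
\]
\end{theorem}

The rate is attained by curves that consist of a plateau and a single drop.

\begin{theorem}\label{thm:lower}
For every $s\ge1$ there is a noiseless Gaussian model with $N\le Cs$, $\din=N+2$, $\dout=1$, $\gamma=0$ and $S_0=0$ in which the following holds with probability at least $e^{-Cs^2}$. At all times $\Lt\le0.01$ and $\Lg\le1.05$, while
\[
\Lg(t)\ge0.95\quad\text{for }t\le1,\qquad\quad \Lg(t)\le0.01\quad\text{for }t\ge1+1/s .
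\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. By \eqref{eq:width}, the event in Theorem~\ref{thm:lower} implies $\Sh(\Lg)\ge s/2$. Together the theorems give
\begin{equation}
\sup_{\text{Gaussian models}}\Pr\big(\Sh(\Lg)\ge s\big)=e^{-\Theta(s^2)}\qquad(s\to\infty).
\end{equation}

\subsection{Interpretation and intuition}

An analytic function that is bounded on the positive axis can have slope $s$ against $\log t$ only if it reaches size $e^{cs}$ nearby in the complex plane. Sharp grokking therefore needs an exponentially precise cancellation at real times. In \eqref{eq:held}, that cancellation has to come from the independent Gaussian matrix $U$, where it is unlikely. Our estimate of this probability applies at time scales on which many modes of the Gram matrix have yet to relax. The slowest $O(k)$ modes escape it, but they can contribute sharpness only of order $k$. At all other scales, a cancellation to precision $e^{-k}$ on $k$ test samples at once costs probability $e^{-ck^2}$.

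By \eqref{eq:width}, a typical run crosses two different fixed fractions of its maximal loss at times whose ratio stays away from $1$. In this sense, the time at which a Gaussian linear estimator groks depends on the chosen threshold, whatever the covariance.

\section{Generalizations}

\subsection{Plateaus below the maximum}

The loss may overshoot early in training, so that the plateau of interest lies far below its maximum. This costs only a logarithm. Put $\mathcal L_{\max}=\sup_t\Lg(t)$ and $\mathcal L^\circ(t)=\max_{[3t/4,\,5t/4]}\Lg$.

\begin{proposition}\label{prop:local}
In every Gaussian model and for every integer $k\ge C$, with probability at least $1-2e^{-k^2/2}$,
\[
t\,|\Lg'(t)|\le C\,\mathcal L^\circ(t)\Big(k+\log\frac{\mathcal L_{\max}}{\mathcal L^\circ(t)}\Big)
\qquad\text{for all $t>0$ with }\mathcal L^\circ(t)>0 .
\]
\end{proposition}

This is the statement proved in Appendix~\ref{app:upper}. It implies Theorem~\ref{thm:upper}, because $u\log(1/u)\le1$ on $(0,1]$.

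\subsection{Rotation-invariant datasets}

Call a dataset $(\bar X,\bar Y)$ of $N+1$ samples \emph{rotation invariant} if $(O\bar X,O\bar Y)$ has the same law for every orthogonal $O$. One example is Gaussian data whose inputs are whitened using the training and test samples together. We train on the first $N$ samples from $S_0=0$, and let $\Lm(t)$ be the mean squared residual on the last, assumed finite.

\begin{proposition}\label{prop:rot}
Theorem~\ref{thm:mean} and Corollary~\ref{cor} hold for rotation-invariant datasets. The function $t^2e^{-2t}$ is a locally uniform limit on $[0,\infty)$ of such curves $\Lm$, with noiseless linear labels and $\gamma=0$.
\end{proposition}

The proof is in Appendix~\ref{app:rot}. The function $t^2e^{-2t}$ gives equality in the first part of \eqref{eq:slope} for all $t\ge1$, and in the second at $t=2$. It also shows that the exponent $2$ cannot be lowered in this class.

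\section{Discussion}

We have shown that the gradual decay of the loss found in \cite{levi} persists, with high probability, in every centred Gaussian linear model trained by gradient flow. Such a model can have an arbitrarily long delay, but its sharpness has a universal sub-Gaussian tail. To produce with high probability a step comparable to its maximal loss, a solvable model must leave this class, through its data, its parameterization, its loss or its optimizer.

We have not optimized the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower}. We also do not know the best exponent in Theorem~\ref{thm:mean} for independent Gaussian samples. It lies between $1/2$ and $2$. For the lower bound, take $N=\din=\dout=1$, $T=S_0=\gamma=0$, and unit input and noise variances. Then
\[
\Lm(t)=1+\E\,\frac{(1-e^{-tx^2})^2}{x^2}=2\sqrt{1+2t}-\sqrt{1+4t},
\]
which grows like $\sqrt t$. Finally, our upper bounds rely on rotation invariance of the samples. It would be interesting to know whether Theorem~\ref{thm:upper} holds for log-concave inputs, or for inputs with independent sub-Gaussian coordinates.

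\appendix

\section{Derivation of the held-out formula}\label{app:held}

Put $K_0=XX^\top+\gamma I$ and $\theta=\zeta/(\zeta+\gamma)$. Transforming \eqref{eq:flow} gives
\[
\zeta\int_0^\infty e^{-\zeta t}S(t)\,dt=(\zeta+\gamma+X^\top X)^{-1}(X^\top Y+\zeta S_0)
=\theta S_0+X^\top(\zeta+K_0)^{-1}(Y-\theta XS_0).
\]
Let $X_{\rm te}$ contain the test inputs, and set $B=[-X_{\rm te}X^\top(\zeta+K_0)^{-1},\ I_m]$. Then $Q=B(\bar Y-\theta\bar XS_0)$. Let $J$ consist of the last $m$ columns of $I_n$. Block inversion gives $J^\top(\zeta+K)^{-1}=(J^\top(\zeta+K)^{-1}J)B$, where the first factor on the right is the inverse of a Schur complement. Therefore
\[
Q=\big(J^\top(\zeta+K)^{-1}J\big)^{-1}J^\top(\zeta+K)^{-1}(\bar Y-\theta\bar XS_0).
\]

The rows of $(\bar X,\bar Y)$ are i.i.d.\ centred Gaussian vectors, so its law is rotation invariant. We may thus realize it as $(OX',OY')$, where $(X',Y')$ has the same law and $O$ is an independent Haar orthogonal matrix. Write $X'X'^\top+\gamma I=W\diag(\nu)W^\top$ with $W$ orthogonal, and set
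\[
b=W^\top Y',\qquad b'=W^\top X'S_0,\qquad V=(OW)^\top J .
\]
Then $Q=(V^\top RV)^{-1}V^\top R\beta$, and $V$ is a uniform orthonormal frame independent of $(\nu,b,b')$. Such a frame can be realized as $U(U^\top U)^{-1/2}$, with $U$ standard Gaussian and independent of $(\nu,b,b')$. Substitution gives \eqref{eq:held}. \qed

\section{Derivation of the bound for a single run}\label{app:upper}

We prove Proposition~\ref{prop:local}, conditioning on $S_0$ throughout. Put $M=\mathcal L_{\max}^{1/2}$. By \eqref{eq:h},
\begin{equation}\label{eq:real}
\|h(\omega)\|\le M\qquad\text{for all }\omega>0 .
\end{equation}
We will extend this bound to complex arguments, losing a factor $e^{Ck}$.

\subsection{Preliminaries}

For $\zeta=\omega e^{i\vartheta}$ with $\omega>0$ and $|\vartheta|<\pi$, write $c_\zeta=\cos(\vartheta/2)$. For $\nu\ge0$ we have $\operatorname{Re}(e^{-i\vartheta/2}(\zeta+\nu))=c_\zeta(\omega+\nu)$, and hence
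\begin{equation}\label{eq:sector}
|\zeta+\nu|\ge c_\zeta(\omega+\nu),\qquad
\operatorname{Re}\frac{e^{i\vartheta/2}}{\zeta+\nu}\ge\frac{c_\zeta}{\omega+\nu}.
\end{equation}

We use two Gaussian facts. First, let $Z$ have $m$ i.i.d.\ centred Gaussian rows, real or complex, with $\E|Z|^2=m$. Then $|Z|^2$ is a convex combination of $\chi^2_m$ variables. By Jensen's inequality the Chernoff bounds for $\chi^2_m$ apply to it, so for $0<a\le1/2$,
\begin{equation}\label{eq:chi}
\Pr(|Z|\le a\sqrt m)\le(\sqrt e\,a)^m,\qquad \Pr(|Z|\ge\sqrt m/a)\le e^{-m/(8a^2)} .
\end{equation}
Second, let $i\ge2m\ge8$ and $0<a\le1/(2e)$. The extreme singular values of a standard Gaussian $i\times m$ matrix satisfy
\begin{equation}\label{eq:sv}
\Pr(s_{\min}\le a\sqrt i)\le(2ea)^{i/2},\qquad \Pr(s_{\max}\ge\sqrt i/a)\le e^{-i/(8a^2)} ,
\end{equation}
by \cite[Proposition~10.4]{hmt} and \cite[Theorem~II.13]{ds}.

\subsection{Scales above the slowest modes}

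Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $K_0$. We set $\mu_j=\infty$ for $j>N$ and $\nu_j=\infty$ for $j>n$.

\begin{lemma}\label{lem:fast}
There is an absolute $\delta_0>0$ with the following property. For $m\ge30$ and $0<\delta\le\delta_0$, with probability at least $1-\delta^{m/2}$,
\begin{equation}\label{eq:fast}
\|h(\zeta)\|\le\delta^{-9}c_\zeta^{-4}M\qquad\text{for all }\zeta\notin(-\infty,0]\text{ with }\mu_{2m}\le|\zeta|\le\mu_{4m}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $N\ge2m$, since otherwise the range is empty. Apply Lemma~\ref{lem:held} with $m$ test samples. In Steps 1--3 we condition on $(\nu,b,b')$. Let $u_j^\top$ be the rows of $U$, let $U_i$ consist of the first $i$ rows, and put $A(\zeta)=U^\top R(\zeta)U$.

\emph{Step 1: the inverse in \eqref{eq:held}.} By \eqref{eq:sv}, outside an event of probability $(C\delta)^m$, the singular values of $U_i$ lie in $[\delta\sqrt i,\sqrt i/\delta]$ for all $2m\le i\le n$. Then $(U^\top U)^{1/2}$ has condition number at most $\delta^{-2}$.

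Let $\omega=|\zeta|\ge\nu_{2m}$. Put $w_j=1/(\omega+\max(\nu_j,\nu_{2m}))$ and $w_{n+1}=0$. We have $w_j\le1/(\omega+\nu_j)\le2w_j$, and
\[
\sum_jw_ju_ju_j^\top=\sum_{i=2m}^n(w_i-w_{i+1})U_i^\top U_i
\]
has nonnegative coefficients. So $A(\omega)$ has condition number at most $2\delta^{-4}$. By \eqref{eq:sector}, $\operatorname{Re}(e^{i\vartheta/2}z^*A(\zeta)z)\ge c_\zeta\,z^*A(\omega)z$ for all $z\in\mathbb C^m$. It follows that
\begin{equation}\label{eq:cond}
\|A(\zeta)^{-1}\|_{\rm op}\,\|A(\omega)\|_{\rm op}\le2\delta^{-4}c_\zeta^{-1}.
\end{equation}

\emph{Step 2: little cancellation on the real axis.} For a matrix $\psi$ with rows $\psi_1,\dots,\psi_n$, define the seminorm
\[
[\psi]=\max_{i\le n}\Big|\sum_{j\le i}u_j\psi_j\Big|\ \ge\ |U^\top\psi| .
\]
For a scalar sequence $f$, put $\|f\|_V=\max_j|f_j|+\sum_{j<n}|f_{j+1}-f_j|$. Summation by parts gives
\begin{equation}\label{eq:abel}
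[\diag(f)\psi]\le\|f\|_V\,[\psi].
\end{equation}
We claim that, outside an event of probability $C^m\delta^{m-11}$,
\begin{equation}\label{eq:nocancel}
[R(\omega)\beta]\le3\delta^{-2}\,|U^\top R(\omega)\beta|
\qquad\text{for all }0<\omega\le2\nu_{5m},\ \ \beta\in\operatorname{span}_\R(b,b').
\end{equation}

Put $\kappa=\delta^2/6$. We first find at most $Cm\delta^{-3}$ subspaces, each of dimension at most $4$ and determined by $(\nu,b,b')$, with the following property. Every $R(\omega)\beta$ in \eqref{eq:nocancel} equals $\psi+\diag(f)\psi$, with $\psi$ in one of the subspaces and $\|f\|_V\le3\kappa$. There are two cases.
\begin{itemize}
\item Suppose $\kappa\nu_i\le\omega\le\nu_i/\kappa$ for some $i\le\min(5m,n)$. For each such $i$, a geometric grid of at most $C\delta^{-3}$ points contains some $\omega'\in[\omega,(1+\kappa)\omega]$. Take $\psi=R(\omega')\beta$, which lies in $R(\omega')\operatorname{span}_\R(b,b')$. Then $f_j=(\omega'-\omega)/(\omega+\nu_j)$ is monotone, with values in $[0,\kappa]$.
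\item Otherwise, since $\omega\le2\nu_{5m}$, there is $0\le i\le5m$ such that $\nu_j<\kappa\omega$ for $j\le i$ and $\nu_j>\omega/\kappa$ for $j>i$. Take $\psi_j=\beta_j/\omega$ for $j\le i$ and $\psi_j=\beta_j/\nu_j$ for $j>i$. For fixed $i$, these $\psi$ span at most four dimensions. On the two ranges, $-f_j$ equals $\nu_j/(\omega+\nu_j)$ and $\omega/(\omega+\nu_j)$ respectively. This sequence is unimodal, with values in $[0,\kappa]$.
\end{itemize}

Fix one subspace, an orthonormal basis of it, and a $\kappa$-net of its unit sphere with at most $C\delta^{-8}$ points. L\'evy's maximal inequality gives $\Pr([\psi]\ge a)\le2\Pr(|U^\top\psi|\ge a)$. So by \eqref{eq:chi}, outside probability $C^m\delta^{m-8}$, we have $[\psi]\le\sqrt m/\delta$ on the basis and $|U^\top\psi|\ge3\delta\sqrt m$ on the net. On the whole unit sphere, these bounds imply $[\psi]\le2\sqrt m/\delta$ and then $|U^\top\psi|\ge2\delta\sqrt m$.

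A union bound now gives $[\psi]\le\delta^{-2}|U^\top\psi|$ on all the subspaces, outside probability $C^m\delta^{m-11}$. By \eqref{eq:abel}, $[\diag(f)\psi]\le\frac12|U^\top\psi|$. Hence $|U^\top R(\omega)\beta|\ge\frac12|U^\top\psi|$ and $[R(\omega)\beta]\le(\delta^{-2}+\frac12)|U^\top\psi|$, which proves \eqref{eq:nocancel}.

\emph{Step 3: complex arguments.} Let $\nu_{2m}\le\omega=|\zeta|\le\nu_{5m}$. The function $(\zeta+\gamma)\beta(\zeta)$ is affine, so
\[
\beta(\zeta)=\Big(2-\frac\zeta\omega\Big)\frac{\omega+\gamma}{\zeta+\gamma}\,\beta(\omega)
+\Big(\frac\zeta\omega-1\Big)\frac{2\omega+\gamma}{\zeta+\gamma}\,\beta(2\omega).
\]
By \eqref{eq:sector}, both coefficients have modulus at most $4/c_\zeta$. For $\omega'\in\{\omega,2\omega\}$, write $R(\zeta)=\diag(f(\nu_j))R(\omega')$ with $f(\nu)=(\omega'+\nu)/(\zeta+\nu)$. Again by \eqref{eq:sector}, $|f|\le2/c_\zeta$ and $\int_0^\infty|f'|\le3/c_\zeta^2$. Thus \eqref{eq:abel} and \eqref{eq:nocancel} give
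\[
|U^\top R(\zeta)\beta(\zeta)|\le60\,\delta^{-2}c_\zeta^{-3}\sum_{\omega'\in\{\omega,2\omega\}}|U^\top R(\omega')\beta(\omega')| .
\]
By \eqref{eq:held}, $U^\top R(\omega')\beta(\omega')=A(\omega')(U^\top U)^{-1/2}Q(\omega')$. Also $0\preceq A(2\omega)\preceq A(\omega)$. Combining these facts with Step 1, we obtain
\begin{equation}\label{eq:sample}
|Q(\zeta)|\le120\,\delta^{-8}c_\zeta^{-4}\big(|Q(\omega)|+|Q(2\omega)|\big)
\qquad\text{whenever }\nu_{2m}\le\omega=|\zeta|\le\nu_{5m}.
\end{equation}
This statement fails with probability at most $C^m\delta^{m-11}$, which is at most $\frac12\delta^{m/2}$ for $m\ge30$ and small $\delta_0$.

\emph{Step 4: from the test samples to the population.} Fix a training set for which \eqref{eq:fast} fails, and a point $\zeta$ at which it fails. Cauchy interlacing gives $\nu_j\le\mu_j\le\nu_{j+m}$. So $\omega=|\zeta|$ lies in $[\nu_{2m},\nu_{5m}]$, whatever the test samples are.

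Given the training set, the rows of $Q(\zeta)$ are i.i.d.\ centred Gaussian, and $\E|Q(\zeta)|^2=m\|h(\zeta)\|^2$. By \eqref{eq:chi}, with probability at least $3/4$,
\[
|Q(\zeta)|\ge\tfrac12\sqrt m\,\|h(\zeta)\|>\tfrac12\sqrt m\,\delta^{-9}c_\zeta^{-4}M .
\]
By \eqref{eq:real} and Markov's inequality, $|Q(\omega)|+|Q(2\omega)|\le8\sqrt m\,M$ with probability at least $3/4$. If $\delta_0\le1/1920$, these two events together contradict \eqref{eq:sample}. Thus \eqref{eq:sample} fails with conditional probability at least $1/2$ for each such training set. These training sets therefore have probability at most $\delta^{m/2}$.
\end{proof}

Let $k\ge\max(30,\log(1/\delta_0))$ be an integer. Apply Lemma~\ref{lem:fast} with $\delta=e^{-k}$ and $m=k,2k,4k,\dots$. With probability at least $1-2e^{-k^2/2}$,
\begin{equation}\label{eq:allfast}
\|h(\zeta)\|\le e^{9k}c_\zeta^{-4}M\qquad\text{for all }\zeta\notin(-\infty,0]\text{ with }|\zeta|\ge\mu:=\mu_{2k}.
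\end{equation}
The rest of the proof is deterministic and assumes this event.

\subsection{The slowest modes}

Solving \eqref{eq:flow} gives
\[
r(t)=r_\infty+\sum_pe^{-pt}r_p,\qquad h(\zeta)=r_\infty+\sum_p\frac{\zeta}{\zeta+p}\,r_p,
\]
where $p$ runs over the distinct positive eigenvalues of $X^\top X+\gamma I$. Each $p$ equals $\gamma$ or some $\mu_j$, so at most $2k$ of them are smaller than $\mu$. We claim that
\begin{equation}\label{eq:whole}
\|h(\zeta)\|\le e^{14k}M\qquad\text{whenever }|\arg\zeta|\le3\pi/4 .
\end{equation}
For $|\zeta|\ge\mu$ this follows from \eqref{eq:allfast}, since $c_\zeta^{-4}\le64$ in this sector. That settles the case $\mu=0$. If $0<\mu<\infty$, consider
\[
\Phi(w)=h(-w^2)\Big(1-\frac{w^2}{\mu}\Big)^4\prod_{p<\mu}\frac{w-\sqrt p}{w+\sqrt p}
\]
on the half-disc $|w|\le\sqrt\mu$, $\operatorname{Re}w\ge0$. It has no poles there, and each factor of the product has modulus at most $1$. On the diameter, \eqref{eq:real} gives $\|\Phi\|\le16M$. On the arc, $|1-w^2/\mu|=2c_{-w^2}$, so \eqref{eq:allfast} gives $\|\Phi\|\le16e^{9k}M$. By the maximum principle, the latter bound holds on the whole half-disc.

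Now let $|\zeta|<\mu$ and $|\arg\zeta|\le3\pi/4$, and write $\zeta=-w^2$ with $\operatorname{Re}w\ge0$. Then $|\arg w|\ge\pi/8$. By \eqref{eq:sector} applied to $-w$, each factor of the product has modulus at least $\sin(\pi/16)>1/6$. Also $|1+\zeta/\mu|^4\ge1/4$. Hence $\|h(\zeta)\|\le64\cdot6^{2k}e^{9k}M\le e^{14k}M$.

If $\mu=\infty$, omit the factor $(1-w^2/\mu)^4$ and use the half-plane $\operatorname{Re}w\ge0$, on which $\Phi$ is bounded. This completes the proof of \eqref{eq:whole}.

\subsection{Return to the time domain}

Let $z\ne0$ satisfy $|\arg z|\le\pi/6$. Let $\Gamma$ be the upward contour formed by the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1/|z|$, and the arc of radius $1/|z|$ that joins them through the positive axis. The residue theorem gives
\[
r(z)=\frac1{2\pi i}\int_\Gamma e^{\zeta z}h(\zeta)\,\frac{d\zeta}\zeta .
\]
On the rays, $\operatorname{Re}(\zeta z)\le-|\zeta z|\cos(5\pi/12)$. So \eqref{eq:whole} yields $\|r(z)\|\le Ce^{14k}M$.

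Fix $t>0$ and put $M_t=\mathcal L^\circ(t)^{1/2}>0$. The function $f(z)=r(t+tz/2)$ has norm at most $Ce^{14k}M$ on the unit disc, and at most $M_t$ on $[-\frac12,\frac12]$. Let $\ell=\lceil\log_2(Ce^{14k}M/M_t)\rceil$. By Cauchy's estimates, the Taylor polynomial of $f$ of degree $\ell$ is within $M_t$ of $f$ on that interval, so it has norm at most $2M_t$ there. Bernstein's inequality for polynomials, applied to each real linear functional, gives $\|f'(0)\|\le4\ell M_t$. Therefore
\[
t|\Lg'(t)|\le2\|r(t)\|\cdot t\|r'(t)\|\le16\,\ell\,M_t^2 .
\]
This proves Proposition~\ref{prop:local}, and with it Theorem~\ref{thm:upper}. \qed

\section{Derivation of the matching example}\label{app:lower}

We use one feature of very large variance, and ask that its training values be small and finely tuned. Only $O(s)$ numbers need tuning, each to precision $e^{-O(s)}$.

\paragraph{The target curve.}
Let $F$ equal $0$ on $[0,e^{-1-1/s}]$, equal $1$ on $[e^{-1},1]$, and be linear in between. Its Lipschitz constant is at most $e^2s$. By Jackson's theorem there is a polynomial $P(u)=\sum_{j=0}^Np_ju^j$, with $16\le N\le Cs$, such that $|P-F|\le0.01$ on $[0,1]$. Expanding $P$ in the Chebyshev polynomials of $[0,1]$ shows that $\sum_j|p_j|\le e^{CN}$.

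\paragraph{The model.}
Let $\delta\le1/4$ be chosen below. In dimension $N+2$, take
\[
\Sigma=\diag(\delta^{-4},1,\dots,1),\qquad T=(\delta^2P(1),\,\delta,\,0,\dots,0)^\top .
\]
Then $X=[\delta w,\ Z]$, where $w\sim\mathcal N(0,\delta^{-6}I_N)$ and $Z$ is an independent standard Gaussian $N\times(N+1)$ matrix. We have $Y/\delta=Ze_1+\delta^2P(1)w$ and $K_0=ZZ^\top+\delta^2ww^\top$. The first coordinate of $T-S(t)$, divided by $\delta^2$, is
\begin{equation}\label{eq:q}
q(t)=P(1)-w^\top\int_0^te^{-\tau K_0}\,(Y/\delta)\,d\tau .
\end{equation}
Since $|T-S(t)|\le|T|$, we have $q(t)^2\le\Lg(t)\le q(t)^2+|T|^2$. Also $\Lt(t)\le|Y|^2/N$.

\paragraph{The event.}
Write $ZZ^\top=\sum_j\lambda_jo_jo_j^\top$ with $\lambda_1\le\dots\le\lambda_N$ and orthonormal $o_j$. Put $z_j=o_j^\top Ze_1$ and $w_*=\sum_{j=1}^N(jp_j/z_j)\,o_j$. Consider the event that, for all $1\le j\le N$,
\[
\text{(i) }|\lambda_j-j|\le\delta,\qquad
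\text{(ii) }|z_j|\ge\tfrac12N^{-2},\qquad
\text{(iii) }|o_j^\top(w-w_*)|\le\delta .
\]
Let $K_*=\sum_jj\,o_jo_j^\top$. Replacing $(w,K_0,Y/\delta)$ by $(w_*,K_*,Ze_1)$ turns \eqref{eq:q} into
\[
P(1)-\sum_{j=1}^Np_j(1-e^{-jt})=P(e^{-t}).
\]
On the event, $|w|$, $|w_*|$ and $|Y/\delta|$ are at most $e^{CN}$, and each of the three replacements has size at most $\delta e^{CN}$. Here $C$ does not depend on $\delta$. Since $K_0,K_*\succeq\frac12I$, Duhamel's formula gives
\[
\int_0^\infty\|e^{-\tau K_0}-e^{-\tau K_*}\|_{\rm op}\,d\tau\le4\|K_0-K_*\|_{\rm op}.
\]
Hence $\sup_t|q(t)-P(e^{-t})|$, $|T|$ and $|Y|$ are all at most $\delta e^{CN}$. Choose $\delta=e^{-C_1N}$, with the absolute constant $C_1$ so large that these three quantities are at most $0.01$ and $|w_*|+1\le\delta^{-3}$. Then $|q(t)-F(e^{-t})|\le0.02$ for all $t$, and the loss bounds in Theorem~\ref{thm:lower} follow.

\paragraph{Its probability.}
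The ordered eigenvalues of $ZZ^\top$ have density proportional to $\prod_{i<j}(\lambda_j-\lambda_i)\,e^{-\sum_j\lambda_j/2}$. Expanding the Vandermonde determinant bounds the normalizing integral by $\prod_{j=0}^{N-1}2^{j+1}j!$. On (i), the unnormalized density is at least $2^{-N^2}e^{-N^2}\prod_{j=0}^{N-1}j!$. So (i) has probability at least $\delta^Ne^{-CN^2}$.

Given $ZZ^\top$, the numbers $z_j/\sqrt{\lambda_j}$ are $N$ coordinates of a uniform unit vector in $\R^{N+1}$. Each has density at most $\sqrt N$. On (i), condition (ii) therefore holds with conditional probability at least $1-2/\sqrt N\ge1/2$.

Given $Z$ satisfying (i) and (ii), the variables $o_j^\top w$ are independent, with density at least $c\delta^3$ on $[-\delta^{-3},\delta^{-3}]$. So (iii) has conditional probability at least $(c\delta^4)^N$. The product of the three bounds is at least $e^{-CN^2}$, and $N\le Cs$. \qed

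\section{Derivation for rotation-invariant datasets}\label{app:rot}

For $S_0=0$, the proofs of Lemma~\ref{lem:held}, Theorem~\ref{thm:mean} and Corollary~\ref{cor} use only rotation invariance and the finiteness of $\Lm$. This gives the first assertion of Proposition~\ref{prop:rot}.

For the second, fix $a>1$ and let $\bar X=O\diag(\sqrt{\nu_j})$, where $O$ is Haar orthogonal of size $n=N+1$. We no longer order the $\nu_j$. Set $\nu_1=1$, let $\lfloor n/a\rfloor$ of the others equal $0$, and let the rest equal $a$. Take $\bar Y=\bar XT$ with $T=\sqrt n\,e_1/(a-1)$. Then \eqref{eq:sos} reads
\[
\Lm(t)=\E\big[nv_1^2\,g_1(t)^2\big]/(a-1)^2 .
\]
As $n\to\infty$, the law of large numbers gives, in probability and for each $\zeta>0$,
\[
G(\zeta)\to\frac{1/a}{\zeta}+\frac{1-1/a}{\zeta+a},
\qquad\text{so that}\qquad \frac1{\zeta G(\zeta)}\to1+\frac{a-1}{\zeta+1}.
\]
The measure $\rho$ in \eqref{eq:rho} is supported on $[0,a]$ and has mass $\sum_jv_j^2\nu_j\le a$. It therefore converges weakly, in probability, to a point mass of size $a-1$ at $1$. By \eqref{eq:g}, $g_1(t)\to(1+(a-1)t)e^{-t}$ locally uniformly, in probability, and $0\le g_1(t)\le1+at$. The variables $nv_1^2$ have mean $1$ and second moment at most $3$, so we may pass to the limit in the expectation:
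\[
\Lm(t)\to\Big(t+\frac1{a-1}\Big)^2e^{-2t}\qquad\text{locally uniformly on }[0,\infty).
\]
Letting $a\to\infty$ completes the proof. \qed

\end{document}
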